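# A Short Proof of the Convergence Rate of Randomly Shifted Lattice Rules with Importance Sampling in Gaussian-Weighted Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian expectations are often computed by combining importance sampling with a randomly shifted lattice rule. The main theorem of Wang and Zheng states that, in fixed dimension, the component-by-component lattice rule has root mean square error $O(N^{-1+1/\alpha^2+\delta})$ whenever the transformed integrand lies in the anchored Sobolev space with weight function $\exp(-x^2/(2\alpha^2))$, $\alpha^2>2$. The established proof rests on the Fourier analysis of a shift-invariant reproducing kernel. We give a short, self-contained proof for the same algorithm and every $N\ge2$. It counts lattice points in boxes and applies the inequality $\mathbb EX^2\le\|X\|_\infty\mathbb E|X|$. The theorem also lists conditions under which optimal drift and Laplace importance sampling produce an integrand in this space. We show that these conditions are insufficient as printed. We prove a corrected version, which assumes a growth bound on derivatives and, for Laplace importance sampling, an eigenvalue bound with the best possible constant $1/\alpha^2$.

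**Keywords:** importance sampling; quasi-Monte Carlo; lattice rules; discrepancy

**MSC:** 65C05; 65D30; 11K38

## 1. Introduction

Option prices and marginal likelihoods are commonly written as Gaussian integrals. With $N$ samples and a square-integrable integrand, Monte Carlo has a root mean square error (RMSE) of order $N^{-1/2}$. Quasi-Monte Carlo (QMC) methods come close to order $N^{-1}$ for functions of bounded variation on the unit cube [1,2]. However, a Gaussian integrand usually becomes singular at the boundary when it is mapped to the cube, and the Koksma–Hlawka inequality then gives nothing. For randomly shifted lattice rules, this obstacle was overcome by Kuo, Sloan, Wasilkowski and Waterhouse [3] and by Nichols and Kuo [4], using a weighted reproducing kernel Hilbert space (RKHS). A separate line of research assumes pointwise growth bounds on the derivatives. It includes the mean error bounds of Owen [5], the results for scrambled nets in [6], the spectral analysis of Liu [7] and the $L_p$ bounds of Du and He [8].

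Importance sampling (IS) changes the growth of the integrand, and so it affects which of these results apply. Wang and Zheng [9] studied optimal drift importance sampling (ODIS) and Laplace importance sampling (LapIS). Their main result [9, Theorem 2] has two parts. The first gives the rate $O(N^{-1+1/\alpha^2+\delta})$ for the component-by-component (CBC) lattice rule when the integrand belongs to the RKHS. The second gives conditions for this membership.

The rate is imported from [3,4], and the argument there is the only proof of it that we know. Later work, such as [10,11], relies on the same theory. That argument computes the shift-invariant kernel, finds its Fourier coefficients and estimates their decay. It then writes the error as an infinite sum over the dual lattice and bounds fractional powers of this sum by induction.

This paper makes two contributions. First, we prove the rate under its original hypotheses, for the same CBC algorithm and every $N\ge2$, without any of those steps (Theorem 1). A well-chosen new component of the generating vector adds to the counting error of a box $B$ a term $X$ with $|X|\le\eta$, where $\eta$ is nearly $1/N$. The random shift gives $\mathbb E|X|\le2|B|$. Hence $\mathbb EX^2\le\eta\min(\eta,2|B|)$, and integrating this bound over boxes proves the theorem. Second, we show that the membership part is false as printed and therefore cannot be proved in that form. Theorem 2 replaces it. There the growth bound is imposed on derivatives as well, and the eigenvalue threshold $1/\alpha$ becomes $1/\alpha^2$.

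Our two lemmas adapt classical ideas, and both are proved in full. Lemma 1 is a form of the Hlawka–Zaremba identity (see [2]). Lemma 2 uses the finite Fourier expansion and averaging argument familiar from discrepancy bounds for lattices [1,12,13], with a standard count for composite $N$ (see [2]). The step that we have not seen elsewhere is the use of the second-moment inequality, one box at a time, on the increment of the CBC criterion. The derivative condition in Theorem 2 is of the kind used by He, Wang and Wang [10].

Section 2 fixes the notation and expresses the CBC criterion through boxes. Section 3 proves the two theorems. Section 4 gives the counterexamples and checks the corrected growth condition in applications, and Section 5 concludes. Appendix A treats the dependence on the dimension.

## 2. Preliminary

### 2.1. Randomly Shifted Lattice Rules

Let $\Phi$ be the standard normal distribution function, with $\Phi^{-1}$ acting on vectors coordinatewise. For an integer $N\ge2$, put
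$$\mathcal Z_N=\{1\le z\le N-1:\gcd(z,N)=1\},\qquad\varphi(N)=|\mathcal Z_N|.$$
Take $z\in\mathcal Z_N^d$ and a uniform random shift $\Delta\in[0,1)^d$. We estimate $C(f)=\int_{(0,1)^d}f(\Phi^{-1}(y))\,dy$ by
$$\hat I_N(f)=\frac1N\sum_{k=0}^{N-1}f(\Phi^{-1}(y_k)),\qquad y_k=\Big\{\frac{kz}N+\Delta\Big\},\tag{1}$$
where braces denote fractional parts. Almost surely, all the points lie in $(0,1)^d$.

A *box* is a product of intervals. For a box $B\subseteq[0,1)^s$ with $s\le d$, let $|B|$ be its volume, and let $Q(B)$ be the proportion of the points $y_k$ whose first $s$ coordinates lie in $B$. Each point is uniformly distributed, so $\mathbb EQ(B)=|B|$. When $s=0$, we set $Q(B)=|B|=1$.

### 2.2. Importance Sampling

Suppose that the target is the expectation $C$ of a function $G$ under $N(\mu_0,\Sigma_0)$. Sampling from $N(\mu,\Sigma)$ with $\Sigma=LL^T$ gives $C=C(G_{\rm IS})$, where
$$G_{\rm IS}(x)=G(\mu+Lx)\sqrt{\frac{\det\Sigma}{\det\Sigma_0}}\exp\Big(\frac12x^Tx-\frac12(\mu-\mu_0+Lx)^T\Sigma_0^{-1}(\mu-\mu_0+Lx)\Big).\tag{2}$$
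For $G>0$, let $\mu_*$ be the mode of the product of $G$ and the $N(\mu_0,\Sigma_0)$ density. ODIS takes $(\mu,\Sigma)=(\mu_*,\Sigma_0)$. LapIS takes $(\mu,\Sigma)=(\mu_*,\Sigma_*)$, where
$$\Sigma_*^{-1}=\Sigma_0^{-1}-H,\qquad H=\nabla^2\log G(\mu_*).\tag{3}$$
Whenever one of these methods is used, we assume that its parameters exist and that its covariance matrix is positive definite.

### 2.3. Reproducing Kernel Hilbert Space

Fix $\alpha^2>2$ and positive weights $\gamma_1,\dots,\gamma_d$. Put $\psi(x)=\exp(-x^2/(2\alpha^2))$ and $\gamma_u=\prod_{j\in u}\gamma_j$. The anchored space $\mathcal F=\mathcal F_d$ of [9, Equation (40)] consists of the functions
$$f(x)=\sum_{u\subseteq\{1,\dots,d\}}\int_0^{x_u}f_u(t_u)\,dt_u\quad\text{with}\quad\|f\|_{\mathcal F}^2=\sum_u\frac1{\gamma_u}\int_{\mathbb R^{|u|}}f_u(t_u)^2\prod_{j\in u}\psi^2(t_j)\,dt_u<\infty.\tag{4}$$
The integrals from $0$ to $x_u$ are oriented, and $f_\emptyset=f(0)$. The function $f_u$ is the mixed derivative $\partial_uf$ with the variables outside $u$ set to zero. By the fundamental theorem of calculus, every $C^d$ function with finite norm belongs to $\mathcal F$.

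The shift-averaged worst-case error of the rule in the first $s$ variables is defined by
$$e_s^2=e_s^2(z_1,\dots,z_s)=\mathbb E\sup_{\|f\|_{\mathcal F_s}\le1}|\hat I_N(f)-C(f)|^2,\qquad e_0=0.\tag{5}$$
The RMSE for $f\in\mathcal F$ is therefore at most $e_d\|f\|_{\mathcal F}$. For $s=1,\dots,d$, the *CBC algorithm* keeps $z_1,\dots,z_{s-1}$ fixed and chooses $z_s\in\mathcal Z_N$ to minimize $e_s$. All choices of $z_1$ give the same $e_1$, so one may take $z_1=1$.

To describe $e_s$ geometrically, add a symbol $*$ to the real line and write $\Omega=\mathbb R\cup\{*\}$. Define the intervals
$$J_*=[0,1),\qquad J_\tau=(0,\Phi(\tau))\ \text{ for }\tau<0,\qquad J_\tau=(\Phi(\tau),1)\ \text{ for }\tau\ge0.$$
For $t\in\Omega^s$, put $B_t=J_{t_1}\times\dots\times J_{t_s}$. Let $\nu_j$ be the measure on $\Omega$ with unit mass at $*$ and density $\gamma_j\psi^{-2}$ on $\mathbb R$, and let $\nu^s=\nu_1\times\dots\times\nu_s$.

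From now on, $r$ is any number with $1/2\le r<1-1/\alpha^2$. For real $\tau$ we have $|J_\tau|=\Phi(-|\tau|)\le e^{-\tau^2/2}$, and hence
$$\int_\Omega|J_\tau|^2\,d\nu_j\le\int_\Omega|J_\tau|^{2-2r}\,d\nu_j\le K_j:=1+\gamma_jA,\qquad A:=\int_{\mathbb R}e^{-(1-1/\alpha^2-r)\tau^2}d\tau<\infty.\tag{6}$$

**Lemma 1.** *For every generating vector and every $s\le d$,*
$$e_s^2=\int_{\Omega^s}\mathbb E\big(Q(B_t)-|B_t|\big)^2\,d\nu^s(t).\tag{7}$$

**Proof.** For $f\in\mathcal F_s$ and $t\in\Omega^s$, let $u=\{j:t_j\ne*\}$ and
$$F(t)=f_u(t_u)\prod_{j\in u}\frac{\operatorname{sgn}(t_j)\,\psi^2(t_j)}{\gamma_j}.$$
Equation (4) says that $f\mapsto F$ is an isometry of $\mathcal F_s$ onto $L^2(\nu^s)$ and that
$$f(\Phi^{-1}(y))=\int F(t)\,1_{B_t}(y)\,d\nu^s(t),\qquad y\in(0,1)^s.$$
By (6), the function $t\mapsto|B_t|$ is in $L^2(\nu^s)$. Fubini's theorem therefore gives
$$\hat I_N(f)-C(f)=\int F(t)\big(Q(B_t)-|B_t|\big)\,d\nu^s(t).$$
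The supremum of its square over $\|F\|\le1$ is $\int(Q(B_t)-|B_t|)^2\,d\nu^s$. Taking expectations proves (7). $\square$

## 3. Main Results

We first prove the convergence rate for every integrand in $\mathcal F$. We then give conditions under which ODIS and LapIS produce such an integrand.

### 3.1. Error Bounds for the CBC Lattice Rule

Put $\Lambda=3+2\log N$ and $\eta=\Lambda^{d+1}/N$. The next lemma says that a new coordinate can always be made nearly independent of the earlier ones, however those were chosen.

**Lemma 2.** *Let $1\le s\le d$ and $z_1,\dots,z_{s-1}\in\mathcal Z_N$. There is $z_s\in\mathcal Z_N$ such that, for every shift, every box $B\subseteq[0,1)^{s-1}$ and every interval $J\subseteq[0,1)$,*
$$\big|Q(B\times J)-|J|\,Q(B)\big|\le\eta.\tag{8}$$

**Proof.** Let $\rho(h)=1/\max(1,|h|)$, so that $\sum_{|h|\le N}\rho(h)\le\Lambda$.

For any interval $J$, the residues $m$ modulo $N$ with $\{m/N+\Delta_j\}\in J$ are cyclically consecutive, and their number $n$ satisfies $|n/N-|J||\le1/N$. Expand their indicator in the characters $e^{2\pi ihm/N}$ with $-N/2<h\le N/2$. The constant coefficient is $n/N$. Every other coefficient is a geometric sum of modulus at most $1/(N|\sin(\pi h/N)|)\le\rho(h)$. The character with $h=N$ is also constant, so we may assign the excess $n/N-|J|$ to it. Thus
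$$1_J(\{m/N+\Delta_j\})=\sum_{|h|\le N}c(h)e^{2\pi ihm/N},\qquad c(0)=|J|,\quad|c(h)|\le\rho(h).\tag{9}$$

Multiply these expansions for the $s$ sides of $B\times J$, with $m=kz_j$ in coordinate $j$, and average over $k$. Only the terms with $h_1z_1+\dots+h_sz_s\equiv0\pmod N$ survive. Those with $h_s=0$ add up to $|J|\,Q(B)$. The left side of (8) is therefore at most
$$R(z_s)=\sum_{\substack{h\in\{-N,\dots,N\}^s,\ h_s\ne0\\h_1z_1+\dots+h_sz_s\equiv0\ (\mathrm{mod}\ N)}}\rho(h_1)\cdots\rho(h_s),\tag{10}$$
which does not depend on $B$, $J$ or the shift.

We now sum (10) over $z_s\in\mathcal Z_N$. Fix $h_1,\dots,h_{s-1}$ and let $g=\gcd(\sum_{j<s}h_jz_j,N)$. Since $z_s$ is coprime to $N$, the congruence forces $\gcd(h_s,N)=g$. For each such $h_s$ it has at most $g$ solutions $z_s$. The sum of $\rho(h_s)$ over the admissible pairs $(h_s,z_s)$ is thus at most
$$g\sum_{0<|l|\le N/g}\frac1{|gl|}\le\Lambda.$$
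Summing over $h_1,\dots,h_{s-1}$ shows that the mean of $R$ on $\mathcal Z_N$ is at most $\Lambda^s/\varphi(N)$.

Finally, if $N$ has $w$ distinct prime factors, then
$$\frac N{\varphi(N)}=\prod_{p\mid N}\frac p{p-1}\le\prod_{i=1}^w\frac{i+1}i=w+1\le1+\log_2N\le\Lambda.$$
Hence some $z_s$ has $R(z_s)\le\Lambda^{s+1}/N\le\eta$. $\square$

We can now prove the rate in [9, Theorem 2], with an explicit constant.

**Theorem 1.** *Let $\alpha^2>2$ and $N\ge2$, and let $z$ be obtained by the CBC algorithm. For every $f\in\mathcal F$ and every $r\in[1/2,1-1/\alpha^2)$,*
$$\sqrt{\mathbb E|\hat I_N(f)-C(f)|^2}\le\sqrt{2d\,K_1\cdots K_d}\,\Big(\frac{(3+2\log N)^{d+1}}N\Big)^r\|f\|_{\mathcal F}.\tag{11}$$
*In particular, if $G_{\rm IS}\in\mathcal F$, then for fixed $d$ and every $\delta>0$,*
$$\sqrt{\mathbb E|\hat I_N(G_{\rm IS})-C|^2}=O\big(N^{-1+1/\alpha^2+\delta}\big).\tag{12}$$

**Proof.** Suppose that the algorithm has chosen $z_1,\dots,z_{s-1}$, and consider a candidate $z_s$. For $t\in\Omega^s$, write $B_t=B\times J$ with $J=J_{t_s}$, and put $X_t=Q(B\times J)-|J|\,Q(B)$. Then
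$$Q(B_t)-|B_t|=|J|\big(Q(B)-|B|\big)+X_t.$$
The first term depends only on $\Delta_1,\dots,\Delta_{s-1}$. The average of $X_t$ over $\Delta_s$ is zero, so the two terms are orthogonal. Lemma 1 gives
$$e_s^2=e_{s-1}^2\int_\Omega|J_\tau|^2\,d\nu_s+\int_{\Omega^s}\mathbb EX_t^2\,d\nu^s.\tag{13}$$

Take the candidate supplied by Lemma 2, so that $|X_t|\le\eta$. Since $X_t$ is a difference of two nonnegative variables with mean $|B_t|$, we also have $\mathbb E|X_t|\le2|B_t|$. Using $\min(a,b)\le a^{2r-1}b^{2-2r}$, we obtain
$$\mathbb EX_t^2\le\eta\,\mathbb E|X_t|\le\eta\min(\eta,2|B_t|)\le2\eta^{2r}|B_t|^{2-2r}.\tag{14}$$
Inserting (14) into (13) and applying (6) yields
$$e_s^2\le K_se_{s-1}^2+2\eta^{2r}K_1\cdots K_s.\tag{15}$$
The CBC choice minimizes $e_s$, so it satisfies (15) as well. Dividing by $K_1\cdots K_s$ and summing over $s$ gives $e_d^2\le2d\,K_1\cdots K_d\,\eta^{2r}$, which proves (11). For (12), choose an admissible $r>1-1/\alpha^2-\delta$. $\square$

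**Remark 1.** The rate also holds for arbitrary positive weights $\gamma_u$ that are not of product form. For fixed $d$, their norms and criteria (5) are within constant factors of those for unit weights. The corresponding CBC algorithm therefore minimizes the unit-weight $e_s$ up to a factor independent of $N$. This only multiplies the right side of (15) by a constant.

**Remark 2.** Neither Lemma 1 nor (14) uses the lattice structure. Consider any random points that are individually uniform and almost surely satisfy $|Q(B)-|B||\le D$ for all boxes. Applying (14) to $Q(B_t)-|B_t|$ bounds their RMSE by
$$\sqrt{2K_1\cdots K_d}\;D^r\,\|f\|_{\mathcal F}.$$

### 3.2. Error Bounds for Importance Sampling

Let $h_{\min}$ be the smallest eigenvalue of $H$, and let $\lambda_{\max}$ be the largest eigenvalue of $\Sigma_*$. The membership part of [9, Theorem 2] uses the conditions
$$\log G(x)=O(\|x\|^\beta)\quad\text{for some }\beta<2,\tag{16}$$
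$$-h_{\min}\lambda_{\max}<1/\alpha.\tag{17}$$
It deduces $G_{\rm IS}\in\mathcal F$ from (16) for ODIS, and from (16) and (17) together for LapIS. The conditions are introduced there for $\log G_{\rm IS}$, but the proof and the applications use $\log G$, as we do here. Section 4.1 shows that both deductions fail under either reading. We use the following assumptions in their place.

**Assumption 1** (Growth). *The function $G$ is in $C^d(\mathbb R^d)$, and there are $c>0$ and $0\le\beta<2$ such that $|D^aG(x)|\le c\exp(c\|x\|^\beta)$ for all $x$ and all multi-indices $a$ with $|a|\le d$.*

**Assumption 2** (Curvature). *The eigenvalues satisfy $-h_{\min}\lambda_{\max}<1/\alpha^2$.*

Assumption 2 holds for every $\alpha$ when $H$ is positive semidefinite.

**Theorem 2.** *Let $\alpha^2>2$. For ODIS, Assumption 1 implies $G_{\rm IS}\in\mathcal F$. For LapIS, Assumptions 1 and 2 together imply $G_{\rm IS}\in\mathcal F$. In both cases, the CBC lattice rule satisfies (12).*

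**Proof.** By (2), there is an affine function $\ell$ such that
$$G_{\rm IS}(x)=G(\mu+Lx)\exp\big(\tfrac12x^TMx+\ell(x)\big),\qquad M=L^T(\Sigma^{-1}-\Sigma_0^{-1})L.$$
For ODIS we have $M=0$, and we set $\kappa=0$. For LapIS we have $M=-L^THL$, and we set $\kappa=\max(0,-h_{\min}\lambda_{\max})$. In both cases $x^TMx\le\kappa\|x\|^2$ and $\kappa<1/\alpha^2$.

Fix $\kappa'\in(\kappa,1/\alpha^2)$. Each mixed derivative $\partial_uG_{\rm IS}$ is a finite sum of terms
$$P(x)\,(D^aG)(\mu+Lx)\exp\big(\tfrac12x^TMx+\ell(x)\big),$$
where $P$ is a polynomial and $|a|\le d$. By Assumption 1, $|\partial_uG_{\rm IS}(x)|^2=O(\exp(\kappa'\|x\|^2))$. Every integral in the norm (4) is therefore finite, and Theorem 1 applies. $\square$

**Remark 3.** For ODIS under Assumption 1, $\alpha$ can be arbitrarily large. Given $\epsilon>0$, running the CBC algorithm with $\alpha^2>\max(2,1/\epsilon)$ gives an RMSE of $O(N^{-1+\epsilon})$.

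## 4. Case Studies

The first two examples show why both conditions had to be changed. In each of them, $d=1$, $\mu_0=0$, $\Sigma_0=1$ and $L=\sqrt\Sigma$. We then return to the models of [9].

### 4.1. A Bounded Integrand Outside the Space

Let $b\ge0$ be a smooth function with support in $(0,1)$ and integral $1$. Put $n_k=e^{k^3}$ and define
$$\log G(x)=-\int_0^x\sum_{k\ge1}2^{-k}n_k\,b\big(n_k(t-k)\big)\,dt.$$
Then $\log G$ is smooth and nonincreasing, takes values in $[-1,0]$ and vanishes for $x\le1$. Consequently, $\log G(x)-x^2/2$ is unimodal with mode $0$, and $H=0$. Both ODIS and LapIS give $G_{\rm IS}=G$, and (16) and (17) hold. Nevertheless,
$$\int_{\mathbb R}G'(x)^2\psi^2(x)\,dx\ge e^{-2}\|b\|_{L^2}^2\sum_{k\ge1}4^{-k}e^{k^3}e^{-(k+1)^2/\alpha^2}=\infty.$$
Thus $G_{\rm IS}\notin\mathcal F$ for every $\alpha$. A bound on the size of $G$ alone cannot ensure membership.

### 4.2. The Eigenvalue Threshold

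Let $G(x)=\exp(a\cos x)$ with $0<a\le1$. This function satisfies both (16) and Assumption 1. The function $a\cos x-x^2/2$ has derivative $-(x+a\sin x)$, so it is unimodal with mode $0$. Hence
$$H=-a,\qquad\Sigma_*=\frac1{1+a},\qquad\kappa=-h_{\min}\lambda_{\max}=\frac a{1+a}.$$
The LapIS integrand is
$$G_{\rm IS}(x)=\frac1{\sqrt{1+a}}\exp\Big(a\cos\frac x{\sqrt{1+a}}+\frac{\kappa x^2}2\Big).$$
Since $G_{\rm IS}'(x)=(\kappa x+O(1))\,G_{\rm IS}(x)$, it belongs to $\mathcal F$ exactly when $\kappa<1/\alpha^2$. As $\kappa$ takes every value in $(0,1/2]$, the constant in Assumption 2 cannot be increased.

Now take $a=1$ and $\alpha=\sqrt3$. Condition (17) holds because $1/2<1/\sqrt3$. However, $G_{\rm IS}(x)^2\ge\frac12e^{-2}e^{x^2/2}$, which has infinite Gaussian expectation. Since $\hat I_N(G_{\rm IS})\ge G_{\rm IS}(\Phi^{-1}(\Delta))/N$, the RMSE is infinite for every $N$. Under (16) and (17), therefore, the error bound itself can fail.

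### 4.3. Statistical and Financial Models

Assumption 1 holds in all three smooth models of [9].

In the Poisson generalized linear mixed model, $G$ is a constant multiple of a product of factors $v_j^{m_j}e^{-v_j}$. Here $v_j=\exp(x_j+\beta_0)$, $\beta_0$ is the intercept, and the data $m_j$ are nonnegative integers. Every derivative of such a factor is a polynomial in $v_j$ times $e^{-v_j}$, and so it is bounded.

In the binary regression and Rendleman–Bartter models, $G$ is a finite product of factors $(1+e^{\ell(x)})^{-1}$ with $\ell$ affine. These also have bounded derivatives of all orders.

Theorem 2 thus applies to ODIS in each model, and to LapIS whenever Assumption 2 holds.

## 5. Conclusions

For integrands in the anchored space with Gaussian weight function and $\alpha^2>2$, the rate $O(N^{-1+1/\alpha^2+\delta})$ of the CBC lattice rule follows from a count of points in boxes and one second-moment inequality. The proof also explains the constants. Inequality (14) needs $r\ge1/2$, the integral in (6) needs $r<1-1/\alpha^2$, and the two requirements are compatible exactly when $\alpha^2>2$. The membership conditions printed in [9] are insufficient. They become sufficient once the growth bound covers derivatives up to order $d$ and the LapIS threshold is lowered to $1/\alpha^2$.

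## Appendix A

The theorem of [9] concerns a fixed dimension. For product weights, the same proof also recovers the dimension-independent rate known from [3,4].

**Proposition A1.** *Let $r\in[1/2,1-1/\alpha^2)$, and suppose that $\sum_{j\ge1}\gamma_j^{1/(2r)}<\infty$. For every $\epsilon>0$, the CBC vector satisfies $e_d=O(N^{-r+\epsilon})$ with a constant independent of $d$.*

**Proof.** Consider step $s$, and let $u=\{j:t_j\ne*\}$ for $t\in\Omega^s$. If $s\notin u$, then $X_t=0$. Suppose that $s\in u$. The expansion (9) of $J_*$ has only its constant term. Hence $|X_t|\le R_u(z_s)$, where $R_u$ is the part of (10) in which $h_j=0$ for all $j\notin u$. The count in Lemma 2 bounds the mean of $R_u$ over $\mathcal Z_N$ by $\Lambda^{|u|+1}/N$.

Put $b_j=(\gamma_jA)^{1/(2r)}$ and $b_u=\prod_{j\in u}b_j$. Using (14) with $R_u$ in place of $\eta$, and then $2r\ge1$, we find
$$\int_{\Omega^s}\mathbb EX_t^2\,d\nu^s\le2\sum_{\max u=s}(b_uR_u)^{2r}\le2\Big(\sum_{\max u=s}b_uR_u\Big)^{2r}.$$
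For some $z_s$, the last sum is at most its mean. By (13), the CBC choice minimizes the left side, so it obeys the resulting bound. Iterating (13) gives
$$e_d^2\le2K_1\cdots K_d\sum_{s=1}^d\Big(\frac\Lambda N\sum_{\max u=s}b_u\Lambda^{|u|}\Big)^{2r}\le2K_1\cdots K_d\Big(\frac\Lambda N\prod_{j=1}^d(1+b_j\Lambda)\Big)^{2r}.$$

The hypothesis implies $\sum_j\gamma_j<\infty$, so $K_1\cdots K_d$ is bounded in $d$. For the remaining product we use a device of Hickernell and Niederreiter [14]. Choose $m$ with $\sum_{j>m}b_j\le\epsilon/4$. Then
$$\Lambda\prod_{j=1}^d(1+b_j\Lambda)\le\Lambda\,e^{\epsilon\Lambda/4}\prod_{j=1}^m(1+b_j\Lambda)=O(N^\epsilon)$$
uniformly in $d$, and the result follows because $r<1$. $\square$

## References

1. Niederreiter, H. *Random Number Generation and Quasi-Monte Carlo Methods*; SIAM: Philadelphia, PA, USA, 1992.
2. Dick, J.; Kuo, F.Y.; Sloan, I.H. High-dimensional integration: The quasi-Monte Carlo way. *Acta Numer.* **2013**, *22*, 133–288.
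3. Kuo, F.Y.; Sloan, I.H.; Wasilkowski, G.W.; Waterhouse, B.J. Randomly shifted lattice rules with the optimal rate of convergence for unbounded integrands. *J. Complex.* **2010**, *26*, 135–160.
4. Nichols, J.A.; Kuo, F.Y. Fast CBC construction of randomly shifted lattice rules achieving $O(n^{-1+\delta})$ convergence for unbounded integrands over $\mathbb R^s$ in weighted spaces with POD weights. *J. Complex.* **2014**, *30*, 444–468.
5. Owen, A.B. Halton sequences avoid the origin. *SIAM Rev.* **2006**, *48*, 487–503.
6. He, Z.; Zheng, Z.; Wang, X. On the error rate of importance sampling with randomized quasi-Monte Carlo. *SIAM J. Numer. Anal.* **2023**, *61*, 515–538.
7. Liu, Y. Randomized quasi-Monte Carlo and Owen's boundary growth condition: A spectral analysis. *arXiv* **2024**, arXiv:2405.05181.
8. Du, J.; He, Z. The $L_p$-error rate for randomized quasi-Monte Carlo self-normalized importance sampling of unbounded integrands. *arXiv* **2025**, arXiv:2511.10599.
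9. Wang, H.; Zheng, Z. Randomly shifted lattice rules with importance sampling and applications. *Mathematics* **2024**, *12*, 630.
10. He, Z.; Wang, H.; Wang, X. Quasi-Monte Carlo and importance sampling methods for Bayesian inverse problems. *arXiv* **2024**, arXiv:2403.11374.
11. Ouyang, D.; Dick, J.; Ye, Z. Randomly shifted lattice rules for SDEs with constant diffusion: Error bounds uniform in time discretization and dimension. *arXiv* **2026**, arXiv:2611.07424.
12. Joe, S. Construction of good rank-1 lattice rules based on the weighted star discrepancy. In *Monte Carlo and Quasi-Monte Carlo Methods 2004*; Springer: Berlin, Germany, 2006; pp. 181–196.
13. Sinescu, V.; Joe, S. Good lattice rules with a composite number of points based on the product weighted star discrepancy. In *Monte Carlo and Quasi-Monte Carlo Methods 2006*; Springer: Berlin, Germany, 2008; pp. 645–658.
14. Hickernell, F.J.; Niederreiter, H. The existence of good extensible rank-1 lattices. *J. Complex.* **2003**, *19*, 286–300.
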